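# Informative Path Planning with a Stationary Kernel: Inapproximability, Precision, and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Informative Path Planning (IPP) under bounded uncertainty seeks the cheapest measurements that bring the predictive variance of a Gaussian process (GP) below a target. Recent work established a logarithmic approximation barrier by building a non-stationary kernel from a Set Cover instance. This paper asks how hard the problem is when the kernel is the ordinary squared exponential kernel in the plane.

We prove that, with $M$ candidate locations and a single evaluation location, the problem is NP-hard to approximate within $2^{(\log M)^{1-\epsilon}}$ for every $\epsilon>0$. This holds for sensor count and for path length, and for every fixed target strictly between zero and the prior variance. The hard instances need very precise sensors, and we show that this is unavoidable for sensor count. When the noise variance is at least inverse polynomial, a quasi-polynomial algorithm comes within a factor $1+\epsilon$ of both the optimal count and the target.

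## I. Introduction

### Motivation: Certified Monitoring

A robot that maps an environmental field should be able to certify its map. A natural requirement is that the GP predictive variance lie below a chosen target at every location of interest. GreedyCover [1] enforces this through a binary coverage matrix, which records whether one measurement at a candidate suffices for an evaluation location.

Jakkala et al. [2] showed that every binary matrix arises from some non-stationary kernel. They concluded that the greedy factor of about $\ln N$, for $N$ evaluation locations, is the best possible.

### Shortcomings of the Coverage Model

As noted in [2], the greedy guarantee refers to the coverage matrix. The true variance also reflects how measurements act together. Moreover, the hardness proof encodes its instance in the kernel, whereas practitioners choose kernels from a few standard families.

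For the squared exponential kernel in the plane, the coverage matrix describes covering points by equal disks. That problem has a polynomial-time approximation scheme [3]. One might therefore expect stationarity to make planning easy.

### Research Gap: The Source of Hardness

*Does bounded-uncertainty planning remain hard when the kernel is fixed, stationary, and planar, so that an instance can be encoded only in where the locations lie?*

### Key Contributions

- **Monotone formulas in the plane:** We embed every monotone Boolean formula in a planar candidate set. The variance at one location can be brought close to zero by encoding a satisfying assignment. Otherwise it stays close to the prior variance.
- **Hardness beyond Set Cover:** We deduce inapproximability within $2^{(\log M)^{1-\epsilon}}$ for both sensor count and path length. Under a fixed budget, no positive approximation ratio is possible.
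- **An approximation scheme at moderate precision:** We give an algorithm for sensor count whose running time is exponential only in a power of $\log(M/\text{noise variance})$. Together, the results identify the precision at which the hardness appears.

## II. Related Work

### A. Planning with Uncertainty Guarantees

Suryan and Tokekar [4] and Dutta et al. [5] give approximation algorithms for the squared exponential kernel when a whole region must be certified and measurement sites may be chosen freely. GreedyCover [1], [2] handles general kernels and restricted candidate sets. Krause et al. [6] give logarithmic bicriteria guarantees for the maximum variance when variance reduction is submodular.

### B. Hardness for Arbitrary Covariances

With an arbitrary covariance matrix, noise-free prediction at one location is sparse linear regression. Amaldi and Kann [7] and Foster, Karloff, and Thaler [8] prove hardness factors of the form $2^{\log^{1-\epsilon}M}$ for that problem, assuming NP has no quasi-polynomial algorithms (deterministic and randomized, respectively). Bansal and Xu [9] prove strong hardness for experimental design under partition constraints. These are the closest lower bounds, and all of them choose high-dimensional measurement vectors freely.

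### C. Techniques

- **Flat limits:** Tightly clustered measurements make Gaussian kernel interpolation behave like polynomial interpolation [10]–[12].
- **Secret sharing:** Our gates are Shamir's threshold scheme [13], composed along a formula as by Benaloh and Leichter [14]. Tassa and Dyn [15] use bivariate interpolation for secret sharing, and Hirahara [16] uses secret sharing to transfer the hardness of monotone formulas. Interpolating one line at a time is the classical Berzolari–Radon method [17].
- **Localization:** Our locality bound is related to the screening effect [18] and to covariance tapering [19]. The algorithm combines it with grid shifting [20] and Carathéodory rounding of a convex design relaxation [21].

**Research Gap:** To our knowledge, no earlier result excludes even a constant-factor approximation of the true variance constraint for a standard kernel in the plane.

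## III. Preliminaries: Gaussian Processes

**Kernel and Posterior:** Points of the plane are written $z=(t,y)$. Throughout,
$$k(z,z')=\exp(-|z-z'|^2/2).$$
For measurement locations $S$ and noise variance $\lambda\ge0$, the predictive variance is
$$\sigma^2(x\mid S)=1-K_{xS}(K_{SS}+\lambda I)^{-1}K_{Sx}.$$
It does not increase when measurements are added.

**Reproducing Kernel Hilbert Space:** The RKHS of $k$ consists of the functions $g(z)=e^{-|z|^2/2}G(z)$, with $G=\sum_{i,j}G_{ij}t^iy^j$, for which
$$\|g\|^2=\|G\|^2:=\sum_{i,j}i!\,j!\,G_{ij}^2\tag{1}$$
is finite [22].

**Variational Formulas:** We use two standard descriptions of the variance. The first is
$$\sigma^2(x\mid S)=\max\Big\{g(x)^2:\ \|g\|^2+\lambda^{-1}\sum_{p\in S}g(p)^2\le1\Big\}.\tag{2}$$
For $\lambda=0$, the constraint means that $\|g\|\le1$ and $g$ vanishes on $S$. The second, with $\nu_v=\mathcal N(0,vI_2)$, is
$$\sigma^2(x\mid S)=\min_{w\in\mathbb R^S}\int\Big|1-\sum_{p\in S}w_pe^{\mathrm i\omega\cdot(p-x)}\Big|^2d\nu_1(\omega)+\lambda|w|^2.\tag{3}$$

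## IV. Problem: Bounded Uncertainty with a Fixed Kernel

An instance consists of $M$ candidates $\mathcal C\subset\mathbb Q^2$, $N$ evaluation locations $\mathcal V\subset\mathbb Q^2$, a noise variance $\lambda$, and a target $\tau$. All numbers are rational and written in binary. A *plan* $\mathcal P$ is a sequence of distinct candidates. Following [2], the problem is
$$\min_{\mathcal P}\ \operatorname{cost}(\mathcal P)\quad\text{subject to}\quad\sigma^2(x\mid\mathcal P)\le\tau\ \text{ for all }x\in\mathcal V.$$
The cost is either the number of measurements or the Euclidean path length. Our lower bounds also hold if plans may repeat candidates.

## V. Hardness of Approximation: Lines as Logic Gates

### A. Theoretical Foundations

A *monotone formula* is a tree of AND and OR gates whose inputs are unnegated variables. A variable may feed many gates. A set $U$ of variables *satisfies* the formula if setting exactly those variables to true makes it true.

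**Theorem 1 (Minimum Monotone Satisfying Assignment; Dinur and Safra [23]).** *For every $\epsilon>0$, it is NP-hard to approximate the smallest satisfying set of a monotone formula of size $q$ within $2^{(\log q)^{1-\epsilon}}$.*

Our gates rest on a simple fact. A polynomial of degree at most $m$ that vanishes at $m+1$ points of a line vanishes on the whole line. A line carrying only $m+1-d$ sensors therefore needs $d$ further known points, which it can obtain where other determined lines cross it.

The obstacle is that all our lines cross one another, so unrelated gates would exchange information. We remove it by making every unwanted crossing one of the candidates of both lines. Such a crossing then supplies nothing that either line did not already have.

### B. Construction

Let $\Phi$ have at most $q$ gates and at most $q$ variables, where $q$ is sufficiently large. Number the gates $1,2,\dots$ so that gate 1 is the output and each gate precedes the gates that feed it. Set
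$$a=q^{26},\qquad m=q^{39},\qquad W=4q^2a.$$

**Roles:** Each line has a set of *children* and a *deficit* $d$.

| Role | Number of lines | Children of each line | Deficit $d$ |
|---|---|---|---|
| Root | $1$ | all lines of gate 1 | $a$ |
| AND gate $h$ | $ha$ | all lines of its inputs | its number of children |
| OR gate $h$ | $ha$ | all lines of its inputs | $(h+1)a$ |
| Variable $v$ | $(q+1)a$ | all keys of $v$ | $W$ |
| Keys of $v$ | $W$ | none | $0$ |
| Spare | $1$ | none | $0$ |

Every input of gate $h$ has at least $(h+1)a$ lines. There are at most $q^2a$ gate lines, and the number $L$ of non-root lines is at most $5q^{29}$.

**Geometry:** The root is $\ell_0=\{y=0\}$. The other lines, in any order, are
$$\ell_i=\{mt=iy+i^2\},\qquad i=1,\dots,L.$$
Their crossings are $\ell_0\cap\ell_i=(i^2/m,\,0)$ and $\ell_i\cap\ell_j=(-ij/m,\,-i-j)$. No two lines are parallel, and no three meet.

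**Candidates:** The crossing of a line with one of its children is a *link*. Links are not candidates, and all other crossings are. We then add *private* candidates until each line carries exactly $m+1-d$ candidates. They lie at $t=-1,-2,\dots$ on the root and at heights $y=m+1,m+2,\dots$ on the other lines.

**Scaling:** Finally, multiply all candidates by $\eta=2^{-m^c}$, for a large absolute integer constant $c$. The evaluation location is not scaled:
$$x=(X,0),\qquad X=\big\lfloor\sqrt{m-a/2}\big\rfloor.$$

**Decoding:** A key is *heavy* for a plan $\mathcal P$ if the plan contains at least $m/2$ of its private candidates. Let $U(\mathcal P)$ be the set of variables with at least $W/2$ heavy keys. Define the cost unit $u=Wm$ for sensor count and $u=Wm\eta$ for path length.

**Lemma 1 (Embedding Arbitrary Monotone Formulas).** *The construction takes polynomial time. For $0\le\lambda\le\eta^{2m+2}$ and either cost:*

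*(a) If $U$ satisfies $\Phi$, some plan has cost at most $24u|U|$ and $\sigma^2(x\mid\mathcal P)=O(1/q)$.*

*(b) Every plan has cost at least $u|U(\mathcal P)|/8$.*

*(c) If $U(\mathcal P)$ does not satisfy $\Phi$, then $\sigma^2(x\mid\mathcal P)\ge1-O(1/q)$.*

*These statements remain true if any number of private candidates is added to the spare line.*

All proofs appear in the Appendix.

### C. Consequences for Planning

**1) Bounded-Uncertainty Regime.**

**Theorem 2 (Inapproximability for the Squared Exponential Kernel).** *Fix $\epsilon,\delta>0$ and $0<\tau\le\tau'<1$, and use either cost. Consider planar instances with $N=1$ that are feasible at target $\tau$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a plan with*
$$\sigma^2(x\mid\mathcal P)\le\tau'\qquad\text{and}\qquad\operatorname{cost}(\mathcal P)\le2^{(\log M)^{1-\epsilon}}\,\mathrm{OPT}(\tau).$$
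*This holds for $\lambda=0$, and also for $\lambda=2^{-\lceil M^\delta\rceil}$.*

For example, an algorithm may be asked to reach only 85% of the prior variance, the target used in [2], and be compared with the best plan that reaches 1%. It still cannot guarantee a polylogarithmic ratio. The theorem extends to every dimension $d\ge2$ by placing the instance in a plane.

**2) Fixed-Budget Regime.**

**Corollary 1 (No Fixed-Budget Guarantee).** *Suppose $T$ sensors are to be chosen to maximize the number of evaluation locations whose true variance meets the target. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees a positive fraction of the optimum for the squared exponential kernel in the plane.*

> The factors $1+\ln N$ and $1-1/e$ describe the coverage matrix. Neither is attainable for the true predictive variance in general, even with a stationary planar kernel.

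## VI. Optimization Method: Localization and Shifting

The preceding instances have very small noise and tightly clustered candidates. We now show that small noise is essential.

### A. Theoretical Foundations

**Lemma 2 (Locality of Predictive Variance).** *Let $0<\lambda,\epsilon\le1$ and $|S|\le M$. Set*
$$r=\left\lceil\frac4{\sqrt\epsilon}\ln\frac{96M^2}{\lambda^2\epsilon}\right\rceil.$$
*For every $x$, the set $S_x=\{p\in S:|p-x|\le r\}$ satisfies*
$$\sigma^2(x\mid S_x)\le(1+\epsilon)\,\sigma^2(x\mid S).$$

The lemma makes no assumption on the spacing of $S$.

### B. Algorithm and Guarantee

Let $K=\lceil1/\epsilon\rceil$. Tile the plane by half-open squares of side $2rK$, and consider the $K^2$ shifts of this tiling by multiples of $2r$. For a square $Q$, let $Q^+$ be its enlargement by $r$ on each side. The algorithm has three steps:

1. For each shift and each square $Q$ that meets $\mathcal V$, select candidates in $Q^+$ to serve $\mathcal V\cap Q$. Small solutions are found by enumeration, and large ones by rounding a convex relaxation.
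2. For each shift, take the union of these selections.
3. Return the smallest union.

**Theorem 3 (Approximation Scheme at Moderate Precision).** *Let $0<\lambda,\epsilon\le1$ and $b=1+\ln(M/\lambda)$. Given a feasible instance with minimum sensor count $T^\star$, one can find $S\subseteq\mathcal C$ with*
$$|S|\le(1+\epsilon)T^\star,\qquad\max_{x\in\mathcal V}\sigma^2(x\mid S)\le(1+\epsilon)\tau,$$
*in time $\exp\big((b/\epsilon)^{O(1)}\big)$ times a polynomial in the input size.*

For fixed $\epsilon$ and $\lambda\ge M^{-O(1)}$, the running time is quasi-polynomial.

## VII. Key Findings and Conclusion

### A. The Role of Stationarity

Non-stationarity is not needed for hardness. The geometry of a planar candidate set can express any monotone formula, through interactions between measurements that a coverage matrix does not record.

### B. The Role of Precision

Theorem 2 applies when $\log(1/\lambda)$ is as small as $M^\delta$, for any fixed $\delta>0$. When $\log(1/\lambda)=M^{o(1)}$, Theorem 3 gives a $(1+\epsilon)$-approximation for sensor count in time $\exp(M^{o(1)})$ times a polynomial, for any fixed $\tau'>\tau$. Under the Exponential Time Hypothesis, that task is therefore not NP-hard.

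> For the squared exponential kernel in the plane, with a small tolerance on the target, sensor selection becomes NP-hard to approximate when the number of digits of sensor precision is polynomial in the number of candidates.

### C. Limitations

These are worst-case results, and we report no experiments. The hard instances lie far outside the precision of field sensors, and the approximation scheme is not intended as a practical planner. Theorem 3 covers sensor count only. A corresponding scheme for path length, and the noise-free problem on a line, are not settled here.

## Appendix: Proofs

### A. Proof of Lemma 1

*Conventions.* We write $S$ for the unscaled locations of a plan, so its measurements are taken at $\eta S$. The parameters satisfy
$$L+a=o(m),\qquad m/a^2=q^{-13},\qquad L^4/m^3=O(1/q),\qquad m-\tfrac{2a}3\le X^2\le m-\tfrac a2.$$
Each line has $L$ crossings and deficit at most $L$. Hence its number of private candidates lies between $m+1-2L$ and $m+1$.

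Before padding, all unscaled candidates lie in $\frac1m\mathbb Z^2$, within distance $3m$ of the origin. Each private candidate lies on exactly one line. There are polynomially many candidates, and their scaled coordinates have polynomial length.

By Cramer's rule, a solvable rational linear system of size polynomial in $m$ has a solution with entries bounded by $2^{\operatorname{poly}(m)}$. Every such bound below is uniform in $S$ and independent of $\eta$. We choose $c$ so large that each quantity written $\eta\,2^{\operatorname{poly}(m)}$ is at most $1/q$.

**Part (a).** Select the root, the lines of all gates that are true under $U$, and the lines and keys of the variables in $U$. Let $S$ contain all candidates on these lines.

*Cost.* Since $|U|\ge1$, the number of selected lines is at most
$$1+q^2a+|U|\big((q+1)a+W\big)\le2W|U|.$$
Each carries at most $m+1$ candidates. Traversing one line in order and moving to the next takes length at most $12m\eta$. Both costs are therefore at most $24u|U|$.

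*Propagation.* Let $F$ be a polynomial of degree at most $m$ that vanishes on $S$. Each selected line of deficit $d$ has at least $d$ selected children. If $F$ vanishes on those children, it has $m+1-d$ zeros at the line's candidates and at least $d$ more at links. It then vanishes on that line. By induction from the keys upward, $F$ vanishes on the root.

Thus, on polynomials of degree at most $m$, each coefficient $F_{j0}$ is a linear combination of the evaluations on $S$. The multipliers solve a rational system of polynomial size. So every polynomial $F$ of degree at most $m$ satisfies
$$|F_{j0}|\le2^{\operatorname{poly}(m)}\max_{p\in S}|F(p)|,\qquad0\le j\le m.\tag{4}$$

*Variance.* Let $g=e^{-|z|^2/2}G$ be feasible in (2) for $\eta S$. Then $\|G\|\le1$, and $|G(\eta p)|\le2\sqrt\lambda\le2\eta^{m+1}$ for $p\in S$. Let $G_{\le m}$ be the Taylor polynomial of $G$ of degree $m$. By (1) and Cauchy–Schwarz,
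$$|G(z)-G_{\le m}(z)|\le\Big(\sum_{j>m}\frac{|z|^{2j}}{j!}\Big)^{1/2}\le2|z|^{m+1}\qquad(|z|\le1).$$
Hence $F(z)=G_{\le m}(\eta z)$ satisfies $|F(p)|\le4(3m\eta)^{m+1}$ on $S$. Since $F_{j0}=\eta^jG_{j0}$, inequality (4) gives $|G_{j0}|\le\eta\,2^{\operatorname{poly}(m)}$ for $j\le m$.

Let $Y$ be a Poisson variable with mean $X^2$. Applying Cauchy–Schwarz to the terms with $j>m$ gives
$$|g(x)|=e^{-X^2/2}\Big|\sum_jG_{j0}X^j\Big|\le\eta\,2^{\operatorname{poly}(m)}+\Pr(Y>m)^{1/2}.$$
Chebyshev's inequality gives $\Pr(Y>m)\le4m/a^2$. Part (a) now follows from (2).

**Part (b).** Private candidates of non-root lines are at distance at least 1 from one another before scaling. This is clear when their heights differ. At a common height $y>m$, the lines $\ell_i$ and $\ell_j$ are separated by $|i-j|(y+i+j)/m\ge1$.

The plan contains at least $|U(\mathcal P)|Wm/4$ such candidates. If $U(\mathcal P)$ is nonempty, its length is therefore at least
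$$\eta\big(|U(\mathcal P)|Wm/4-1\big)\ge\eta\,|U(\mathcal P)|Wm/8.$$
This proves (b) for both costs.

**Part (c).** Put $m'=m+1-a$. We first construct a polynomial $F$ of degree $m'$ that vanishes on $S$ and on the spare line, and whose top homogeneous part is
$$F^{\mathrm{top}}(t,y)=t^{m'-L}\prod_{i=1}^L\Big(t-\frac{iy}m\Big).\tag{5}$$

*Silent and active lines.* Call the following lines *silent*:

- the spare line and the heavy keys;
- the lines of the variables in $U(\mathcal P)$;
- the lines of the gates that are true under $U(\mathcal P)$.

All other lines are *active*. Since $\Phi$ is false under $U(\mathcal P)$, the root and all its children are active.

*A polynomial on each line.* We assign a univariate polynomial $f_\ell$ to every line $\ell$, treating parents before children. On a silent line, set $f_\ell=0$. On the root, let $f_{\ell_0}(t)$ be the monic polynomial whose zeros are the root's $m'$ candidates. On any other active line, impose three kinds of conditions:

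1. $f_\ell$ vanishes at the points of $S$ on $\ell$ and at all crossings that are not links.
2. $f_\ell$ vanishes at the links to its silent children.
3. At each link to a parent, $f_\ell$ equals that parent's polynomial.

Conditions of different kinds concern different points. In each case there are at most $m'$ points in total:

- *A line of a false gate $h$.* Its deficit exceeds its number of silent children by at least $(h+1)a$. For an AND gate this holds because some input is false. For an OR gate it holds because every input is false. The line has at most $ha$ parents, so the total is at most $m+1-(h+1)a+ha=m'$.
- *A line of a variable outside $U(\mathcal P)$.* It has fewer than $W/2$ silent children and at most $q^2a$ parents. The total is at most $m+1-W/2+q^2a\le m'$.
- *A key that is not heavy.* The total is at most $m/2+L\le m'$.

Lagrange interpolation therefore gives $f_\ell$ of degree less than $m'$. By construction, the two polynomials at every crossing agree.

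*Gluing.* Let $\Lambda_i=t-(iy+i^2)/m$, which vanishes exactly on $\ell_i$. Start with $F_0=0$. Suppose $F_{i-1}$ has degree less than $m'$ and restricts to $f_{\ell_j}$ for $1\le j<i$.

On $\ell_i$, the difference $f_{\ell_i}-F_{i-1}$ vanishes at the $i-1$ distinct crossings with those lines. These are exactly the zeros of $\Lambda_1\cdots\Lambda_{i-1}$ on $\ell_i$, and they are simple. So the difference equals $R_i(y)\Lambda_1\cdots\Lambda_{i-1}$ on $\ell_i$, with $\deg R_i\le m'-i$. Set
$$F_i=F_{i-1}+R_i(y)\Lambda_1\cdots\Lambda_{i-1}.$$
This has degree less than $m'$ and the required restrictions to $\ell_1,\dots,\ell_i$.

On the root, $f_{\ell_0}-F_L$ is monic of degree $m'$ and vanishes at all $L$ crossings. It therefore equals $R_0(t)\Lambda_1\cdots\Lambda_L$ there, with $R_0$ monic of degree $m'-L$. The polynomial
$$F=F_L+R_0(t)\Lambda_1\cdots\Lambda_L$$
restricts to $f_\ell$ on every line and has top part (5). It vanishes on $S$ and on the spare line.

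*Coefficient size.* With the top part fixed, these vanishing requirements form a rational linear system of size polynomial in $m$. Vanishing on the spare line takes only $m+1$ equations, regardless of padding. We have shown that the system is solvable, so we may take all coefficients of $F$ to be at most $2^{\operatorname{poly}(m)}$ in absolute value.

*Variance.* Define
$$E(t)=\sum_{j=m'}^{2m}\frac{X^jt^{j-m'}}{j!},\qquad G(z)=\eta^{m'}F(z/\eta)\,E(t),\qquad G^0(z)=F^{\mathrm{top}}(z)\,E(t).$$
Then $G$ vanishes on $\eta S$. Both $G$ and $G^0$ have degree at most $2m$, so (1) gives $\|G-G^0\|\le\eta\,2^{\operatorname{poly}(m)}$.

Let $\beta=\Pr(m'\le Y\le2m)$, with $Y$ as in part (a). Chebyshev's inequality gives $\beta=1-O(m/a^2)$, and
$$G^0(x)=\sum_{j=m'}^{2m}\frac{X^{2j}}{j!}=e^{X^2}\beta.$$

To bound $\|G^0\|$, let $s_l$ be the $l$-th elementary symmetric function of $1/m,\dots,L/m$. Then $s_l\le(L^2/m)^l/l!$. For $j\ge m'$ and $l\le L$ we have $j-l\ge m/2$, so $(j-l)!\le j!\,(2/m)^l$. Hence
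$$\Big\|t^{j-L}\prod_{i=1}^L\Big(t-\frac{iy}m\Big)\Big\|^2=\sum_{l=0}^Ls_l^2\,(j-l)!\,l!\le j!\,\exp(2L^4/m^3).$$
Homogeneous polynomials of different degrees are orthogonal. Thus $\|G^0\|^2\le e^{X^2}\beta\exp(2L^4/m^3)$, and
$$\frac{e^{-X^2}G^0(x)^2}{\|G^0\|^2}\ge\beta\exp(-2L^4/m^3)=1-O(1/q).$$

Evaluation at $x$ has norm 1 on the RKHS, and $\|G^0\|\ge e^{X^2/2}\beta\ge1$. Replacing $G^0$ by $G$ therefore changes this ratio by $O(1/q)$. The function $e^{-|z|^2/2}G/\|G\|$ has norm 1 and vanishes at every measurement. It is feasible in (2) for every $\lambda\ge0$, even if measurements are repeated. This proves (c). ∎

### B. Proofs of Theorem 2 and Corollary 1

We may assume $\epsilon<1$. Given $\Phi$, build the instance of Lemma 1. For the version with positive noise, add private candidates to the spare line until $2^{-\lceil M^\delta\rceil}\le\eta^{2m+2}$. In both versions, $M=q^{O(1)}$.

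Take $q$ large enough that the variance in (a) is at most $\tau$ and the variance in (c) exceeds $\tau'$. Let $U^\star$ be a smallest satisfying set. By (a), the instance is feasible and $\mathrm{OPT}(\tau)\le24u|U^\star|$.

Suppose a plan $\mathcal P$ has variance at most $\tau'$ and cost at most $\alpha\,\mathrm{OPT}(\tau)$. By (c), $U(\mathcal P)$ satisfies $\Phi$. By (b), $|U(\mathcal P)|\le192\,\alpha|U^\star|$. For $\alpha=2^{(\log M)^{1-\epsilon}}$ and large $q$, we have $192\,\alpha\le2^{(\log q)^{1-\epsilon/2}}$. By Theorem 1, finding such plans in polynomial time implies $\mathrm P=\mathrm{NP}$.

For Corollary 1, the objective on these instances is either 0 or 1. An algorithm with a positive ratio must meet the target whenever $T$ sensors can. Running it for $T=1,\dots,M$ would find the minimum sensor count, contrary to Theorem 2. ∎

### C. Proof of Lemma 2

*Optimal weights.* Translate so that $x=0$. Write $\sigma^2=\sigma^2(x\mid S)$ and $Z=2M/\lambda$. Taking $g$ proportional to $k(x,\cdot)$ in (2) shows that $\sigma^2\ge1/Z$.

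Let $w$ attain (3), and put $A_w(\omega)=1-\sum_pw_pe^{\mathrm i\omega\cdot p}$. Since $\lambda|w|^2\le1$, we have $\|w\|_1\le\sqrt Z$ and $|A_w|\le2\sqrt Z$. These bounds persist when weights are shrunk or deleted.

*Tapering.* Set $\Omega=4\ln(24Z^2/\epsilon)$ and $\theta=\epsilon/\Omega\le1$, and let $w'_p=w_pe^{-\theta|p|^2/2}$. Then $A_{w'}(\omega)=\int A_w(\omega+\xi)\,d\nu_\theta(\xi)$. Jensen's inequality gives
$$\int|A_{w'}|^2\,d\nu_1\le\int|A_w|^2\,d\nu_{1+\theta}.$$
On $\{|\omega|^2\le\Omega\}$, the density ratio $d\nu_{1+\theta}/d\nu_1$ is at most $e^{\theta\Omega/2}=e^{\epsilon/2}$. The complement has $\nu_{1+\theta}$-measure at most $e^{-\Omega/4}$. Therefore
$$\int|A_{w'}|^2\,d\nu_1\le e^{\epsilon/2}\int|A_w|^2\,d\nu_1+4Ze^{-\Omega/4}.$$

*Truncation.* Delete the weights outside $S_x$. Since $r\ge\Omega/\sqrt\epsilon$, this changes $A_{w'}$ by at most $\sqrt Ze^{-\Omega/2}$, and its squared modulus by at most $4Ze^{-\Omega/2}$. Neither step increases the noise term in (3). Hence
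$$\sigma^2(x\mid S_x)\le e^{\epsilon/2}\sigma^2+8Ze^{-\Omega/4}\le\Big(1+\frac{2\epsilon}3\Big)\sigma^2+\frac\epsilon{3Z}\le(1+\epsilon)\sigma^2.\qquad∎$$

### D. Proof of Theorem 3

We obtain factors $1+O(\epsilon)$. Rescaling $\epsilon$ then gives the statement.

*Shifting.* Let $S^\star$ be optimal and put $\tau_1=(1+\epsilon)\tau$. By Lemma 2 and monotonicity, $S^\star\cap Q^+$ meets the target $\tau_1$ on $\mathcal V\cap Q$. So the least number $T_Q$ of candidates in $Q^+$ that do so is at most $|S^\star\cap Q^+|$.

Over all $K^2$ shifts, each point lies in $(K+1)^2$ enlarged squares. Some shift therefore has
$$\sum_QT_Q\le(1+\epsilon)^2T^\star.$$
It suffices to find, for each $Q$, at most $(1+\epsilon)T_Q$ candidates that meet the target $(1+\epsilon)\tau_1$ on $\mathcal V\cap Q$.

*Low-dimensional features.* Move the center of $Q$ to the origin, so that $Q^+$ has radius $\rho=O(r/\epsilon)$. Write $k_p=k(p,\cdot)$, and let $\phi_p$ be its projection onto the terms of total degree less than $n$ in (1). Then
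$$\|k_p-\phi_p\|^2=\Pr\big(\mathrm{Poisson}(|p|^2)\ge n\big),$$
which is at most $e^{-n}$ when $p\in Q^+$ and $n\ge e^2\rho^2$.

Choose $n=(b/\epsilon)^{O(1)}$ so that $\|k_p-\phi_p\|\le\zeta:=\epsilon\lambda/(4M)$. The vectors $\phi_p$ lie in a space of dimension at most $n^2$. Put $D=n^4+1$.

*Small solutions.* Enumerate the subsets of $\mathcal C\cap Q^+$ of size at most $D/\epsilon$. If any meets $\tau_1$, take a smallest one. There are at most $(M+1)^{D/\epsilon}=\exp((b/\epsilon)^{O(1)})$ such subsets. If none meets $\tau_1$, then $T_Q>D/\epsilon$.

*Large solutions.* For $w\in[0,1]^{\mathcal C\cap Q^+}$, define the operator
$$J_w=I+\lambda^{-1}\sum_pw_p\,k_p\otimes k_p.$$
By (2), $\langle k_x,J_w^{-1}k_x\rangle$ is the predictive variance when $w$ is the indicator of a set. Minimize $\sum_pw_p$ subject to $\langle k_x,J_w^{-1}k_x\rangle\le\tau_1$ for all $x\in\mathcal V\cap Q$. On the span of the relevant kernel sections, this is a semidefinite program of polynomial size. Its value is at most $T_Q$.

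Given a solution $w$, consider the vectors $w'\in[0,1]^{\mathcal C\cap Q^+}$ with
$$\sum_pw'_p=\sum_pw_p,\qquad\sum_pw'_p\,\phi_p\otimes\phi_p=\sum_pw_p\,\phi_p\otimes\phi_p.$$
They form a polytope defined by at most $D$ equations, so a vertex $w'$ has at most $D$ fractional coordinates. Rounding those up gives a set $S_Q$ with
$$|S_Q|\le T_Q+D\le(1+\epsilon)T_Q.$$
Since $\|k_p\otimes k_p-\phi_p\otimes\phi_p\|\le2\zeta$ and $J_w\succeq I$,
$$J_{\mathbf 1_{S_Q}}\succeq J_{w'}\succeq J_w-\frac{2M\zeta}\lambda I\succeq\Big(1-\frac\epsilon2\Big)J_w.$$
Inverting shows that $S_Q$ meets the target $(1+\epsilon)\tau_1$.

*Arithmetic.* Every variance above is at least $\lambda/(2M)$. It therefore suffices to carry out the feasibility tests and meet the semidefinite constraints to additive accuracy $\epsilon\lambda/(2M)$, using rational features accurate to $O(\zeta)$. This costs a further factor $1+O(\epsilon)$ and polynomial overhead. ∎
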